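# Simplified Analysis of CLIP Training on Fine-Grained Tasks: Adding One Negative at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

CLIP is trained against the captions in a random batch, yet it is tested against one prompt from every class. The paper *Improved CLIP Training Objective on Fine-Grained Tasks: Tackling False Negatives and Data Noise* bridges this gap for a family of concave losses by pooling batches until they are likely to cover all classes. We give a simpler, self-contained proof of its main theorem. One identity, for the change in loss when a single sample joins the batch, bounds both the downstream loss and the training loss of the ideal score function. No coverage argument is needed. The proof also removes a logarithmic factor from the guarantee, and an example shows that the remaining prefactor is optimal within a factor of two.

## 1 INTRODUCTION

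CLIP (Radford et al., 2021) classifies an image by comparing it with one text prompt per class. For fine-grained tasks such as counting, the source paper [S] proposes a loss that contrasts an image only with captions carrying a different label, and replaces the usual logarithm by a concave function $g$. Its main result, Theorem 4.7, states that a score function whose training loss is close to that of an ideal one has small downstream loss.

The difficulty is that the downstream loss involves all $K$ classes at once, while a batch may miss most of them. The proof in [S] first bounds the loss of the ideal score function by splitting the batch into good and bad samples. It then applies a coupon-collector estimate, pools independent copies of the batch, compares the pooled loss with the original one, and restricts to the event that the pool contains a caption from every class.

**Our Contributions:** We replace these steps by a single calculation. The next sample has label $k$ with probability $p_k$, so the expected increase in loss is a $p_k$-weighted sum of $K$ increments of $g$. Every class already occurs in this sum, whatever the batch contains. Concavity bounds the sum from both sides, and telescoping proves the theorem. Under the same hypotheses, for batch size $B$ and $p=\min_k p_k$, the prefactor improves from

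$$
2+2\left\lceil \frac{\lceil \log(2K)/p\rceil}{B-1}\right\rceil
\qquad\text{to}\qquad
1+\frac{1}{(B-1)p}.
$$

**Organization:** Section 2 credits earlier work and Section 3 fixes the setting. Section 4 contains the entire proof of the main theorem. Section 5 uses one example to examine its constants, and Section 6 concludes.

## 2 RELATED WORK

**Transfer Bounds through Class Coverage** Merad et al. (2020) and Nozawa & Sato (2021) relate contrastive and supervised losses through the probability that the sampled points cover all classes. Ash et al. (2022) obtain a bound for any number of negatives, with a harmonic-number factor, and give an example that is tight up to that factor and constants. The framework of [S] comes from Chen et al. (2023), whose guarantee for the original CLIP loss has a prefactor of the same form.

These are the closest predecessors of the theorem. Our proof uses no coverage event, which is why the logarithm disappears.

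**Transfer Bounds without Coverage** For one negative and the logistic loss, Merad et al. (2020, Lemma 1) bound each class probability below by $p$, as we do, and incur an additive $\log K$. Bao et al. (2022) bound the additive gap between the contrastive and supervised logistic losses. Wang et al. (2026, Corollary 6) bound the top-1 error under InfoNCE by retaining a single competing class.

The theorem considered here requires a multiplicative bound on the full $K$-class loss, for every admissible $g$.

**Diminishing Returns** Our lower bound on the increment is borrowed from the analysis of greedy submodular maximization by Nemhauser et al. (1978): the gap to a target set is at most the sum of the marginal gains of its elements. Related inequalities for random subsets appear in Feige (2009) and Feige et al. (2011).

Our contribution is to apply this idea to the samples of a contrastive batch. We prove the inequality we need and invoke none of these results.

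## 3 PRELIMINARIES

We recall the data model and the training loss of [S].

**Notations** We write $[K]=\{1,\dots,K\}$. The batch size is $B\ge2$, and $n=B-1$. Score functions $f$ are bounded and measurable, so all expectations below are finite. For a temperature $\tau>0$, put $s(\mathbf x,\mathbf y)=\exp(f(\mathbf x,\mathbf y)/\tau)$.

### 3.1 Data Distribution

**Assumption 3.1.** *A sample from $\mathcal D$ consists of an image $\mathbf x$, a text $\mathbf y$, a nonzero shared feature $\mathbf z\in\{\mathbf v_1,\dots,\mathbf v_K\}$ and a label $\ell\in\{\mathbf z,\mathbf 0\}$, with $\mathbf x\perp\mathbf y\mid(\mathbf z,\ell)$. We write*

$$
p_k=\Pr[\ell=\mathbf v_k],\qquad p=\min_k p_k>0,\qquad q=\sum_k p_k=\Pr[\ell\ne\mathbf 0].
$$

**Remark 3.2.** *Assumption 3.1 of [S] prints $q$ as $\Pr[\ell=\mathbf 0]$, but its proofs and examples use $q=\Pr[\ell\neq\mathbf 0]$. We follow the proofs. Section 5.2 shows that the theorem would be false with the printed definition.*

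### 3.2 Learning via Contrastive Loss

Let $g$ be concave and nondecreasing on $[0,\infty)$, with $0\le g(x)\le x$. In particular, $g(0)=0$. For a batch of independent samples $(\mathbf x'_j,\mathbf y'_j,\ell'_j)$, $0\le j\le n$, from $\mathcal D$, the population loss is

$$
L(f)=\mathbb E\left[\mathbb 1(\ell'_0\ne\mathbf 0)\;
g\left(\sum_{j=1}^{n}\mathbb 1(\ell'_j\notin\{\mathbf 0,\ell'_0\})\,
\frac{s(\mathbf x'_0,\mathbf y'_j)}{s(\mathbf x'_0,\mathbf y'_0)}\right)\right].
$$

This is the quantity denoted $L_{g,\mathcal D^B}(f,\tau)$ in [S].

## 4 NEW PROOF AND THEORETICAL ANALYSIS

We define the downstream loss, compare it with the training loss, and deduce the main theorem.

### 4.1 The Downstream Loss

**Definition 4.1.** *Independently draw $(\mathbf x,\mathbf z)\sim\mathcal D_{\mathbf x\times\mathbf z\mid\ell\ne\mathbf 0}$ and prompts $\mathbf y_k\sim\mathcal D_{\mathbf y\mid\ell=\mathbf v_k}$ for $k\in[K]$. Let $\mathbf y^*$ be the prompt of class $\mathbf z$, and set*

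$$
a_k=\mathbb 1(\mathbf v_k\ne\mathbf z)\,\frac{s(\mathbf x,\mathbf y_k)}{s(\mathbf x,\mathbf y^*)}.
$$

*The downstream loss is*

$$
R(f)=\mathbb E\,g\Big(\sum_k a_k\Big)
=\mathbb E\,g\Big(-1+\sum_k e^{(f(\mathbf x,\mathbf y_k)-f(\mathbf x,\mathbf y^*))/\tau}\Big).
$$

The last expression is the one bounded in Theorem 4.7 of [S], where $\mathbf y_k$ is misprinted as $\mathbf y_t$.

### 4.2 Theoretical Analysis of the Guarantee

The realizability hypothesis is Assumption 4.4 of [S].

**Assumption 4.2** ($(\alpha,\gamma)$-Completeness). *Some score function $f^*$ with $|f^*|\le M$ has the following property. Whenever $(\mathbf x,\mathbf y)$ and $(\mathbf x',\mathbf y')$ are drawn independently given $(\mathbf z,\ell)$ and $(\mathbf z',\ell')$ with $\mathbf z\ne\mathbf z'$,*

$$
\Pr\big[\max\{f^*(\mathbf x,\mathbf y'),f^*(\mathbf x',\mathbf y)\}\le f^*(\mathbf x,\mathbf y)-\gamma\big]\ge1-\alpha.
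$$

The following lemma bounds the training loss from both sides.

**Lemma 4.3.** *For every score function $f$,*

$$
np\left(R(f)-\frac{L(f)}q\right)\;\le\;\frac{L(f)}q\;\le\;n\sum_k p_k\,\mathbb E\,g(a_k).
$$

*Proof of Lemma 4.3.* Take the batch to be independent of the variables in Definition 4.1, and put

$$
S_t=\sum_{j=1}^{t}\mathbb 1(\ell'_j\notin\{\mathbf 0,\mathbf z\})\,\frac{s(\mathbf x,\mathbf y'_j)}{s(\mathbf x,\mathbf y^*)},
\qquad u_t=\mathbb E\,g(S_t).
$$

By conditional independence, $(\mathbf x,\mathbf y^*,\mathbf z)$ has the law of $(\mathbf x'_0,\mathbf y'_0,\ell'_0)$ given $\ell'_0\ne\mathbf 0$. Hence $0=u_0\le\dots\le u_n=L(f)/q$.

Condition on $(\mathbf x,\mathbf y^*,\mathbf z,S_t)$. For each $\mathbf v_k\ne\mathbf z$, sample $t+1$ has label $\mathbf v_k$ with probability $p_k$, and its text is then distributed as $\mathbf y_k$. Any other label adds nothing to $S_t$. Therefore

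$$
u_{t+1}-u_t=\sum_k p_k\,\mathbb E\,\Delta_k,
\qquad\text{where }\ \Delta_k=g(S_t+a_k)-g(S_t). \tag{1}
$$

For $a\ge0$, the increment $g(S+a)-g(S)$ is nonnegative, and by concavity it is nonincreasing in $S$. So $0\le\Delta_k\le g(a_k)$, and adding $a_1,\dots,a_K$ to $S_t$ in turn gives

$$
g\Big(\sum_k a_k\Big)\le g\Big(S_t+\sum_k a_k\Big)\le g(S_t)+\sum_k\Delta_k.
$$

Inserting these bounds into (1) and using $p_k\ge p$ yields

$$
p\,\big(R(f)-u_t\big)\;\le\;u_{t+1}-u_t\;\le\;\sum_k p_k\,\mathbb E\,g(a_k). \tag{2}
$$

Sum over $t=0,\dots,n-1$, using $u_t\le u_n$ on the left. $\square$

The main theorem follows by applying the upper bound to the ideal score function and the lower bound to the learned one.

**Theorem 4.4.** *Under Assumptions 3.1 and 4.2, let $\epsilon\ge0$ and let $\widehat f$ be a score function with $L(\widehat f)\le L(f^*)+\epsilon$. Then*

$$
R(\widehat f)\le\epsilon'':=\left(1+\frac1{np}\right)
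\left(qn\big(\alpha\,g(e^{2M/\tau})+e^{-\gamma/\tau}\big)+\frac\epsilon q\right).
$$

*Proof of Theorem 4.4.* For $f=f^*$, each $a_k$ is at most $e^{2M/\tau}$, and it exceeds $e^{-\gamma/\tau}$ with probability at most $\alpha$. Since $g(x)\le x$, the upper bound of Lemma 4.3 gives

$$
L(f^*)/q\le qn\big(\alpha\,g(e^{2M/\tau})+e^{-\gamma/\tau}\big).
$$

For $f=\widehat f$, the lower bound rearranges to $R(\widehat f)\le(1+\frac1{np})L(\widehat f)/q$. Now use $L(\widehat f)\le L(f^*)+\epsilon$. $\square$

**Remark 4.5** (Recovering the Original Statement). *Theorem 4.7 of [S] asserts that*

$$
R(\widehat f)\le\epsilon'=(C_B+2)\Big(qB\big(\alpha\,g(e^{2M/\tau})+e^{-\gamma/\tau}\big)+\epsilon/q\Big),
$$

*where $C_B=\widetilde O(1/(Bp))$. Its proof takes $C_B=2\lceil\lceil\log(2K)/p\rceil/n\rceil$. Since $C_B\ge2\log(2K)/(np)\ge1/(np)$ and $n<B$, we have $\epsilon''\le\epsilon'$. Theorem 4.4 thus implies the original theorem with its explicit constant, for all $B$, $K$ and $g$.*

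The top-$r$ guarantee, Corollary 4.8 of [S], inherits the improvement. Its proof is recalled in Appendix A.1.

**Corollary 4.6.** *In the setting of Theorem 4.4, if $g(r)>0$, the top-$r$ error of $\widehat f$ is at most $\epsilon''/g(r)$.*

**Remark 4.7** (The Exact Prefactor). *The left inequality of (2) reads $R(f)-u_{t+1}\le(1-p)(R(f)-u_t)$. Iterating it gives $u_n\ge(1-(1-p)^n)R(f)$. So Theorem 4.4 also holds with prefactor $1/(1-(1-p)^n)$.*

## 5 CASE STUDY

One example shows that the prefactor is tight and settles the meaning of $q$. Nothing in Section 4 depends on it.

### 5.1 Tightness of the Prefactor

Following the idea of the paired-class example of Ash et al. (2022), we use a score function that confuses each class with exactly one other.

**Definition 5.1** (Example). *Fix $K\ge2$ and $0<p\le1/K$. Let $\mathbf x=\mathbf y=\mathbf z$ be uniform on $[K]$. Using an independent coin, set $\ell=\mathbf z$ with probability $Kp$ and $\ell=\mathbf 0$ otherwise. Take $g(x)=x/(1+x)$ and*

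$$
f^*(\mathbf x,\mathbf y)=\mathbb 1(\mathbf x=\mathbf y),\qquad
f_0(\mathbf x,\mathbf y)=
\begin{cases}
1,&\mathbf y\equiv\mathbf x+1\pmod K,\\
0,&\mathbf y=\mathbf x,\\
-1,&\text{otherwise.}
\end{cases}
$$

Here every $p_k$ equals $p$, and $f^*$ satisfies Assumption 4.2 with $\alpha=0$ and $M=\gamma=1$.

**Theorem 5.2.** *Let $K\ge2$. If Theorem 4.4 holds with $1+\frac1{np}$ replaced by a constant $C$ depending only on $K$, $n$ and $p$, then*

$$
C\ge\frac1{1-(1-p)^n}\ge\frac12\left(1+\frac1{np}\right).
$$

The prefactor of Remark 4.7 is therefore optimal, and that of Theorem 4.4 is within a factor of two. The calculation is in Appendix A.2.

### 5.2 Effect of the Definition of $q$

Suppose that $\epsilon'$ were computed with $\bar q=\Pr[\ell=\mathbf 0]$ in place of $q$. In the example, $\bar q=1-Kp$. Fix $K$, $B$ and $\tau$, and take $\widehat f=f^*$ and $\epsilon=\bar q^{\,2}$. As $p\uparrow1/K$, the constant $C_B$ stays bounded, so

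$$
\epsilon'=(C_B+2)\,\bar q\,(Be^{-1/\tau}+1)\to0.
$$

However, $R(f^*)=g((K-1)e^{-1/\tau})$ is positive and does not depend on $p$. The bound would fail, so the correction in Remark 3.2 is necessary.

## 6 CONCLUSION

The main theorem of [S] follows from the effect of adding one sample to a batch. The proof uses one identity, the decreasing increments of a concave function, and a telescoping sum. The same recurrence gives the optimal prefactor.

**Limitations and future work** Like the original theorem, our result concerns the population loss with same-label captions removed. For the unmodified CLIP loss, those captions contribute an additional term to (1). We have not determined whether this approach also simplifies the treatment of that term in Chen et al. (2023).

## REFERENCES

[S] *Improved CLIP Training Objective on Fine-Grained Tasks: Tackling False Negatives and Data Noise.* Manuscript.

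J. T. Ash, S. Goel, A. Krishnamurthy, and D. Misra. Investigating the role of negatives in contrastive representation learning. *AISTATS*, 2022. arXiv:2106.09943.

H. Bao, Y. Nagano, and K. Nozawa. On the surrogate gap between contrastive and supervised losses. *ICML*, 2022. arXiv:2110.02501.

Z. Chen, Y. Deng, Y. Li, and Q. Gu. Understanding transferable representation learning and zero-shot transfer in CLIP. arXiv:2310.00927, 2023.

U. Feige. On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing*, 39(1), 2009.

U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.

I. Merad, Y. Yu, E. Bacry, and S. Gaïffas. About contrastive unsupervised representation learning for classification and its convergence. arXiv:2012.01064, 2020.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.

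K. Nozawa and I. Sato. Understanding negative samples in instance discriminative self-supervised representation learning. *NeurIPS*, 2021. arXiv:2102.06866.

A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.

J. Wang, Q. Ma, X. Zhou, G. Hu, H. Li, and X. Liu. Internal discrepancy for contrastive learning: Generalization bounds and downstream behaviors. arXiv:2610.32729, 2026.

## A MISSING PROOFS

### A.1 Proof of Results in Section 4

*Proof of Corollary 4.6.* We argue as in [S]. If $\mathbf y^*$ is not among the $r$ highest-scoring prompts, then, however ties are broken, at least $r$ of the $a_k$ are at least $1$. On this event $g(\sum_k a_k)\ge g(r)$. By Markov's inequality, its probability is at most $R(\widehat f)/g(r)\le\epsilon''/g(r)$. $\square$

### A.2 Proof of Results in Section 5

*Proof of Theorem 5.2.* In Definition 5.1, take $\widehat f=f_0$ and $\epsilon=L(f_0)$, and let $\tau\to0$. Then

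$$
R(f_0)=g\big(e^{1/\tau}+(K-2)e^{-1/\tau}\big)\to1.
$$

With probability $1-(1-p)^n$, at least one of the $n$ samples is labeled with the cyclic successor of $\mathbf x$, and then $S_n\ge e^{1/\tau}$. Otherwise $S_n\le ne^{-1/\tau}$. Hence $\epsilon/q=\mathbb E\,g(S_n)\to1-(1-p)^n$.

In the limit, the assumed bound $R(f_0)\le C(qne^{-1/\tau}+\epsilon/q)$ becomes $1\le C(1-(1-p)^n)$, which is the first inequality. The second follows from $1-(1-p)^n\le\min\{1,np\}$. $\square$
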